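\documentclass[preprint,authoryear,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newproof{pf}{Proof}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A classification of the bounded solution sets of the Algebraic Riccati Inequality}
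\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much of a linear system can be recovered from the set of real symmetric solutions of its continuous time algebraic Riccati inequality (ARI). We treat every solvable ARI of a controllable system, that is, every nonempty bounded solution set. Purely imaginary eigenvalues are allowed. To such an ARI we attach a matrix $F$: the antistable part of the feedback matrix at the minimal solution, in coordinates in which the gap between the extremal solutions is the identity. Two solution sets are isomorphic as partially ordered sets if and only if $F'$ is similar to $cF$ or $cF^{-1}$ for some $c>0$. They are affinely isomorphic if and only if $F'$ is orthogonally similar to one of these matrices or to its transpose. Either structure therefore determines the nonimaginary eigenvalues of the Hamiltonian matrix up to a common scaling and inversion. For single input systems this invariant is complete. In contrast, a given compact spectrahedron is affinely isomorphic to a face of every such solution set whose reduced system has a large enough controllability index.
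\end{abstract}

\end{frontmatter}

\section{Introduction}
The quadratic storage functions of a dissipative linear system (\cite{willems72}) and the state covariances in stochastic realization (\cite{faurre}) are, in the regular case, the solutions of an algebraic Riccati inequality (ARI). Descriptions of these solutions can be found in \cite{willems71}, \cite{scherer}, \cite{lmp}, \cite{ferrante}, \cite{dilip} and \cite{mehrmann}. We consider the ARI
\begin{equation}
-A^TK-KA-Q+KBB^TK\le0 \label{ari}
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $Q=Q^T\in\R^{n\times n}$. Its set $\cK$ of real symmetric solutions carries two structures: it is convex, and it is partially ordered by the Loewner order.

For a controllable system, the solutions of the corresponding algebraic Riccati equation (ARE), when they exist, form a lattice isomorphic to a lattice of invariant subspaces (\cite{willems71}, \cite{coppel}, \cite{lanc}). This lattice does not record where the eigenvalues lie: any $n$ distinct positive eigenvalues give the same Boolean lattice. \cite{dilip} examine how the position of the eigenvalues affects the solution set of the inequality. Assuming that the ARE is solvable, they show that $\cK$ is bounded exactly for controllable systems, and they use matrix inversion to parametrize its elements by semidefinite matrices. Since the parameters do not depend on the eigenvalues, one might expect the sets $\cK$ to look alike as well. We show that they do not, and we classify them completely.

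\begin{assum}\label{as}
The pair $(A,B)$ is controllable and (\ref{ari}) has a solution.
\end{assum}

Under this assumption the ARE has solutions $K_{min},K_{max}$ such that $K_{min}\le K\le K_{max}$ for all $K\in\cK$. The spectra of $A-BB^TK_{min}$ and $A-BB^TK_{max}$ lie in the closed right and the closed left half plane respectively (\cite{willems71}, \cite{lanc}). Conversely, if $v\ne0$, $v^*A=\lambda v^*$ and $v^*B=0$, then one of $\pm\mathrm{Re}(vv^*)$ is a direction of recession of $\cK$. So Assumption \ref{as} says precisely that $\cK$ is nonempty and bounded.

Put $A_0=A-BB^TK_{min}$ and write $K_{max}-K_{min}=LL^T$, with $L\in\R^{n\times k}$ of full column rank. We shall see that the relation
\begin{equation}
L^TA_0=FL^T \label{defF}
\end{equation}
defines a $k\times k$ matrix $F$, whose eigenvalues are those of the Hamiltonian matrix
$H=\left[\begin{smallmatrix}A&-BB^T\\-Q&-A^T\end{smallmatrix}\right]$
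in the open right half plane. For two ARIs satisfying Assumption \ref{as} we prove the following.
\begin{itemize}
\item $\cK$ and $\cK'$ are order isomorphic if and only if $F'$ is \emph{similar} to $cF^{\pm1}$ for some $c>0$ (Theorem \ref{order}). The isomorphism is not assumed to be continuous.
\item $\cK$ and $\cK'$ are affinely isomorphic if and only if $F'$ is \emph{orthogonally similar} to $cF^{\pm1}$ or $c(F^T)^{\pm1}$ for some $c>0$ (Theorem \ref{affine}).
\end{itemize}
For $k\ge2$ we also list all isomorphisms of both kinds. The operations $F\mapsto cF$, $F^T$, $F^{-1}$ correspond to rescaling time, reversing time and substituting $1/s$ for $s$. Up to these, the shape of the set of storage functions determines the reduced system. Its small faces, on the other hand, do not depend on the eigenvalues: a given compact spectrahedron is a face as soon as the controllability index of the reduced system is large enough (Theorem \ref{faces}).

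The closest earlier results concern special sets. \cite{loewy} determined when two real Lyapunov inequalities define the same cone. All these cones are linear images of the semidefinite cone, so their shapes retain no information, and Theorem \ref{affine} has no counterpart there. Order isomorphisms of cones were studied by \cite{zeeman} and \cite{rothaus}. Those of intervals and open sets of complex Hermitian operators were studied by \cite{semrl} and \cite{mori}. Theorem \ref{order} combines the ideas of these papers with the inversion used by \cite{dilip}. The main new step is in Theorem \ref{affine}: the convex structure of $\cK$ determines its order up to reversal. For a general linear matrix inequality, a comparable uniqueness theorem needs the matrix valued solutions of all sizes (\cite{hkm}). Extreme points and polyhedral faces of the closely related Gram spectrahedra of binary forms were constructed by \cite{scheiderer} and \cite{mayer}.

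{\bf Paper Organization}: Section \ref{pre} collects three known lemmas. Section \ref{nf} removes zero and purely imaginary eigenvalues and brings the ARI to a normal form. Sections \ref{ord} and \ref{cvx} contain the two classification theorems, and Section \ref{fac} deals with faces.

\subsection{Notation}
$\Sym^k$ is the space of real symmetric $k\times k$ matrices, $[X_1,X_2]=\{X\in\Sym^k:X_1\le X\le X_2\}$, and $x\odot y=xy^T+yx^T$. An order isomorphism is a bijection that preserves $\le$ in both directions. A real square matrix $F$ is \emph{antistable} if its spectrum lies in the open right half plane, and \emph{admissible} if in addition $F+F^T\ge0$. For admissible $F$ we write $F+F^T=EE^T$, with $E\in\R^{k\times p}$ of full column rank. Primes refer to a second system. The following objects are used throughout:
\begin{eqnarray}
&&\Ric_F(X)=-F^TX-XF+X(F+F^T)X,\nonumber\\
&&\mbox{Normalized solution set: }\ \cS_F=\{X\in\Sym^k:\Ric_F(X)\le0\},\nonumber\\
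&&\mbox{Lyapunov cone: }\ \cC_F=\{Y\in\Sym^k:FY+YF^T\ge0\}.\nonumber
\end{eqnarray}

\section{Preliminaries}\label{pre}
If $F$ is antistable, the map $Y\mapsto FY+YF^T$ is invertible and every element of $\cC_F$ is positive semidefinite. Since $\xi^T(x\odot y)\xi=2(\xi^Tx)(\xi^Ty)$, unique factorization of polynomials gives, over $\R$ or $\CC$,
\begin{equation}
\tilde x\odot\tilde y=x\odot y\ne0\ \Longrightarrow\ (\tilde x,\tilde y)=(cx,y/c)\ \mbox{ or }\ (cy,x/c)\ \mbox{ for some }c. \label{ufd}
\end{equation}
The next three lemmas are known. We include short proofs of the forms that we need.

\begin{lemma}\label{rank1}
An invertible linear map $\Lambda$ of $\Sym^k$ that sends rank one matrices to rank one matrices has the form $X\mapsto\pm TXT^T$. In particular, every linear automorphism of the semidefinite cone is a congruence.
\end{lemma}
\begin{pf}
Let $k\ge2$. Over the field $\R(x)$ we have $\Lambda(xx^T)=g(x)f(x)f(x)^T$, where $f$ is a polynomial vector with coprime entries. By Gauss' lemma $g$ is a polynomial. Both are homogeneous, and $\deg g+2\deg f=2$. As $\Lambda$ is onto, $f$ is not constant. Hence $f$ is linear and $g$ is constant. An automorphism of the cone permutes its extreme rays, which gives the second statement. \qed
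\end{pf}

\begin{lemma}[\cite{loewy}]\label{loewy}
Let $F,F'$ be antistable. Then $\cC_F=\cC_{F'}$ if and only if $F'=cF^{\pm1}$ for some $c>0$.
\end{lemma}
\begin{pf}
Sufficiency follows from $F^{-1}(FY+YF^T)F^{-T}=F^{-1}Y+YF^{-T}$. The dual cone of $\cC_F$ is $\{F^TP+PF:P\ge0\}$. If the dual cones agree, Lemma \ref{rank1} gives an invertible $T$ with $x\odot F^Tx=Tx\odot F'^TTx$ for all $x$. By (\ref{ufd}), $Tx$ is parallel to $x$ or to $F^Tx$. Both conditions are algebraic, so one of them holds for all $x$. Thus $T=tI$ or $T=tF^T$, and accordingly $F'=t^{-2}F$ or $F'=t^{-2}F^{-1}$. \qed
\end{pf}

\begin{lemma}[\cite{rothaus}]\label{roth}
For $k\ge2$, every order automorphism $\chi$ of the set of positive definite matrices in $\Sym^k$ is a congruence.
\end{lemma}
\begin{pf}
For $X\le X'$, the interval $[X,X']$ is totally ordered exactly when $X'-X$ has rank at most one. Applying this to $\chi$ and $\chi^{-1}$, we see that $\chi$ maps each half line $X+\R_+vv^T$ onto a half line $\chi(X)+\R_+ww^T$. If $X\le X'$, then $\chi(X+tvv^T)\le\chi(X'+tvv^T)$, and letting $t\to\infty$ shows that the two image half lines are parallel. Any two points have a common upper bound. Hence the line $\R w$ depends only on the line $\R v$. The same holds for $\chi^{-1}$, so this dependence is injective.

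Put $\delta_v(X)=\chi(X+vv^T)-\chi(X)$. For independent $v,v'$, the two sides of
\[
\delta_v(X+v'v'^T)-\delta_v(X)=\delta_{v'}(X+vv^T)-\delta_{v'}(X)
\]
lie on different lines through $0$, so both vanish. Every positive definite matrix is a sum of matrices $v'v'^T$ with $v'$ independent of $v$. Therefore $\delta_v(X)=\delta_v(X+X')=\delta_v(X')$ for all $X,X'>0$.

It follows that $\Lambda(P)=\chi(X+P)-\chi(X)$, for $P\ge0$, does not depend on $X$. It is additive and takes positive semidefinite values, so it extends to a linear map. Since $\chi(X)+\Lambda(X')=\chi(X')+\Lambda(X)$, the map $\chi$ is affine. It fixes the apex of the cone, and Lemma \ref{rank1} applies. \qed
\end{pf}

\section{Zero and purely imaginary eigenvalues and a normal form}\label{nf}
Eigenvalues of $A_0$ on the imaginary axis contribute nothing to $\cK$ (compare Section 3 of \cite{dilip}). Factoring the gap removes them.

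\begin{theorem}\label{normal}
Under Assumption \ref{as}, Equation (\ref{defF}) defines an admissible matrix $F$, which is unique up to orthogonal similarity. Its eigenvalues, with multiplicities, are those of $H$ in the open right half plane. The map $X\mapsto K_{min}+LXL^T$ is an affine bijection and an order isomorphism from $\cS_F$ onto $\cK$.
\end{theorem}
\begin{pf}
For $K=K_{min}+Z$, the left side of (\ref{ari}) is $-A_0^TZ-ZA_0+ZBB^TZ$. It vanishes at $Z=LL^T$. Hence $\ker L^T$ is $A_0$-invariant, $F$ exists, and $F+F^T=L^TBB^TL$. The factor $L$ is unique up to an orthogonal matrix. The pair $(F,L^TB)$ is controllable because $L^T$ is onto. If $v^*F=\lambda v^*$ with $\|v\|=1$, then $2\,\mathrm{Re}\,\lambda=\|B^TLv\|^2>0$. So $F$ is admissible.

On $\ker L^T$ the matrices $A_0$ and $A-BB^TK_{max}$ agree, so the eigenvalues of $A_0$ on that subspace lie on the imaginary axis. The spectrum of $H$ is the union of the spectra of $A_0$ and $-A_0^T$. This proves the claim about eigenvalues. Finally, every solution satisfies $0\le Z\le LL^T$ and so has the form $Z=LXL^T$. For such $Z$ the left side of (\ref{ari}) equals $L\Ric_F(X)L^T$. \qed
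\end{pf}

If $k=0$, then $\cK$ is a point. From now on $k\ge1$. For admissible $F$, the pair $(F,E)$ is controllable, since $v^*F=\lambda v^*$ and $v^*E=0$ with $v\neq0$ would force $\mathrm{Re}\,\lambda=0$. By a Schur complement, $X\in\cS_F$ if and only if
\begin{equation}
M(X):=\begin{bmatrix}F^TX+XF&XE\\E^TX&I\end{bmatrix}\ge0. \label{lmi}
\end{equation}

\begin{lemma}\label{basic}
Let $F,F'$ be admissible.
\begin{enumerate}
\item $\cS_F$ is compact and convex, with least element $0$ and greatest element $I$. The map $X\mapsto I-X$ carries it onto $\cS_{F^T}$.
\item The invertible elements are dense in $\cS_F$, and $X\mapsto Y=X^{-1}-I$ is an order reversing homeomorphism from them onto $\cC_F$. Moreover $M(X)>0$ for some $X$.
\item $\cS_F=\cS_{F'}$ if and only if $F'=cF^{\pm1}$ for some $c>0$.
\end{enumerate}
\end{lemma}
\begin{pf}
We have $-\Ric_F(X)=(I-X)F^TX+XF(I-X)$, which shows the symmetry in item 1. If $X\in\cS_F$, then $F^TX+XF\ge0$, so $X\ge0$. By symmetry $X\le I$. The points $X+\epsilon(I-X)$, $0<\epsilon<1$, are invertible elements of $\cS_F$. For invertible $X$ we have $-\Ric_F(X)=X(FY+YF^T)X$. This gives item 2, a strict solution being obtained from $FY+YF^T=I$. Item 3 follows from item 2 and Lemma \ref{loewy}. \qed
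\end{pf}

Thus every admissible $F$ arises from an ARI, namely from $(A,B,Q)=(F,E,0)$. It remains to classify the sets $\cS_F$.

\section{Order structure of the solution set of ARI}\label{ord}
For an invertible real $T$ and $X\in[0,I]$, define
\[
\varphi_T(X)=T^{-T}X\,(I-X+T^{-1}T^{-T}X)^{-1}T^{-1}.
\]
The inverse exists. Indeed, if $(I-X+T^{-1}T^{-T}X)v=0$, multiplication by $v^TX$ gives $Xv=0$, and then $v=0$. In the coordinate $Y=X^{-1}-I$, the map $\varphi_T$ is $Y\mapsto TYT^T$. By continuity it is an order automorphism of $[0,I]$ with inverse $\varphi_{T^{-1}}$ (compare \cite{semrl}).

\begin{theorem}\label{order}
Let $F,F'$ be admissible, of orders $k,k'\ge1$. Then $\cS_F$ and $\cS_{F'}$ are order isomorphic if and only if $k=k'$ and
\begin{equation}
F'=c\,TF^{\pm1}T^{-1} \label{sim}
\end{equation}
for some $c>0$ and some invertible real $T$. If $k\ge2$, the order isomorphisms are exactly the maps $\varphi_T$ with $T$ as in (\ref{sim}).
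\end{theorem}
\begin{pf}
If (\ref{sim}) holds, then $\cC_{F'}=\cC_{TFT^{-1}}=T\cC_FT^T$. By Lemma \ref{basic}, $\varphi_T$ maps $\cS_F$ onto $\cS_{F'}$. Conversely, let $\varphi:\cS_F\to\cS_{F'}$ be an order isomorphism.

We first establish continuity. A monotone sequence in either set converges, and its limit is its supremum or infimum in that set. Hence $\varphi$ preserves limits of monotone sequences. If $X$ is an interior point, then $\varphi(X\pm I/j)\to\varphi(X)$ as $j\to\infty$, and these matrices bound $\varphi$ on a neighbourhood of $X$. So $\varphi$ is continuous on the interior, and so is $\varphi^{-1}$. By invariance of domain, $k=k'$ and $\varphi$ is a homeomorphism between the interiors. If $k=1$, then (\ref{sim}) is automatic, so let $k\ge2$.

In the coordinate $Y$, the map $\varphi$ becomes a homeomorphism and order isomorphism $\psi$ between the interiors of $\cC_F$ and $\cC_{F'}$. Fix an interior point $Y_0$ and put $Y_\pm=Y_0\pm\epsilon I$. For small $\epsilon$, the full matrix intervals $[Y_-,Y_+]$ and $[\psi(Y_-),\psi(Y_+)]$ lie in the two open cones. Then $\psi$ maps the first interval onto the second, and interior onto interior. The map
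\[
Y\mapsto(Y_+-Y)^{-1}-(Y_+-Y_-)^{-1}
\]
is an order isomorphism from the interior of $[Y_-,Y_+]$ onto the positive definite matrices. There is a similar map for the second interval. By Lemma \ref{roth}, near $Y_0$ the map $\psi$ is therefore a composition of translations, congruences and inversions $Y\mapsto-Y^{-1}$. Hence
\begin{equation}
\psi(Y)(g_{21}Y+g_{22})=g_{11}Y+g_{12} \label{lft}
\end{equation}
near $Y_0$, for a symplectic block matrix $(g_{ij})$. As $Y_0$ was arbitrary, $\psi$ is real analytic. Its domain is connected, so (\ref{lft}) holds on all of it with one fixed $(g_{ij})$.

We have $\varphi(I)=I$ and $\varphi(0)=0$. For interior $Y$, the matrix $(I+tY)^{-1}$ increases to $I$ as $t\downarrow0$ and decreases to $0$ as $t\uparrow\infty$. So $\psi(tY)\to0$ in the first limit and $(\psi(tY))^{-1}\to0$ in the second. In (\ref{lft}), these give $g_{12}=0$ and $g_{21}=0$. Thus $\psi(Y)=TYT^T$ with $T=g_{11}$. It follows that $\cC_{F'}=\cC_{TFT^{-1}}$, and Lemma \ref{loewy} gives (\ref{sim}).

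We have shown that $\varphi=\varphi_T$ on the interior. If $Y_1$ is interior to $\cC_F$, then each $Y\in\cC_F$ is the monotone limit of the interior points $Y+Y_1/j$. So the two maps agree at invertible $X$. Finally, each $X\in\cS_F$ is the monotone limit of the invertible points $X+(I-X)/j$. \qed
\end{pf}

The order thus retains the Jordan form of $F$, including the position of the eigenvalues up to scaling and inversion, and nothing else. In particular it forgets the input matrix $E$. We show next that the convex structure does not.

\section{Convex structure of the solution set of ARI}\label{cvx}
We study $\cS_F$ through the convex cone $\cP_F$ of affine functions on $\Sym^k$ that are nonnegative on $\cS_F$. The function $X\mapsto\tr(NX)+\gamma$ is identified with the pair $(N,\gamma)$, and $N$ is called its gradient.

\subsection{Supporting hyperplanes}
For $z=(x,u)\in\CC^k\times\CC^p$ we always write $y=Fx+Eu$, and we put
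\[
\ell_z(X)=z^TM(X)z=\tr\big((x\odot y)X\big)+u^Tu .
\]
The gradients $x\odot y$ span all symmetric matrices, since the matrices $x\odot Fx$ already do.

\begin{lemma}\label{farkas}
Every extreme ray of $\cP_F$ is spanned by some $\ell_z$ with $z$ real. If $X\in\cS_F$ and $\ker M(X)=\R z\neq\{0\}$, then $\ell_z$ spans an extreme ray.
\end{lemma}
\begin{pf}
Since (\ref{lmi}) is strictly feasible, semidefinite duality writes each $\ell\in\cP_F$ as $\tr(M(\cdot)Z)+\gamma$ with $Z\ge0$ and $\gamma\ge0$. Nonnegative constants are of the form $\ell_{(0,u)}$. So $\ell=\sum_i\ell_{z_i}$, which proves the first claim. If $\ell(X)=0$, then every $z_i$ lies in $\ker M(X)$. This proves the second. \qed
\end{pf}

\begin{lemma}\label{inj}
Let $p<k$. For all $z$ in a nonempty Zariski open subset of $\CC^{k+p}$, the equality $\ell_{\tilde z}=\ell_z$ implies $\tilde z=\pm z$.
\end{lemma}
\begin{pf}
By controllability $\im E$ is not $F$-invariant. Choose a real $a$ with $a^TE=0$ and $a^TFE\ne0$. Let $E^+$ be a real left inverse of $E$, and put
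\[
\alpha=a^Tx,\qquad\beta=a^TFy,\qquad h=E^+(\beta x-\alpha Fy).
\]
The polynomial $h^Th-\alpha\beta\,u^Tu$ in $z$ is not zero. Indeed, take a real $x\ne0$ in $\im E$ and a real $u$ with $\beta\ne0$. Then $\alpha=0$ and $h\ne0$. We require that this polynomial, $\alpha$, $\beta$ and $a^TFx$ do not vanish at $z$.

Let $\ell_{\tilde z}=\ell_z$ and apply (\ref{ufd}). Note that $a^Ty=a^TFx$ and $a^T\tilde y=a^TF\tilde x$. If $(\tilde x,\tilde y)=(cx,y/c)$, these relations give $c^2=1$, so $\tilde z=\pm z$. If $(\tilde x,\tilde y)=(cy,x/c)$, they give $c^2=\alpha/\beta$. Then $\tilde u=E^+(\tilde y-F\tilde x)=h/(c\beta)$, and $\tilde u^T\tilde u=u^Tu$ becomes $h^Th=\alpha\beta\,u^Tu$. This was excluded. \qed
\end{pf}

Let $\cV_F$ be the complex Zariski closure of the union of the extreme rays of $\cP_F$. Let $\cU_F$ be the complex Zariski closure of the set of their gradients. Write $\cR_j$ for the irreducible variety of complex symmetric $k\times k$ matrices of rank at most $j$. Recall that $\dim\cR_2=2k-1$ for $k\geq2$, and that $\cR_1$ is the singular locus of $\cR_2$ for $k\ge3$. By Lemma \ref{farkas}, $\cU_F\subseteq\cR_2$.

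\begin{lemma}\label{dual}
Let $F$ be admissible and $k\ge2$.
\begin{enumerate}
\item If $F$ is a scalar matrix, then $\cU_F=\cR_1$ and $\dim\cV_F=k$.
\item If $F$ is not scalar and $p=k$, then $\cU_F=\cR_2$ and $\dim\cV_F>k$.
\item If $p<k$, then $\cV_F$ is the closure of $\{\ell_z:z\in\CC^{k+p}\}$ and has dimension $k+p$. The map $zz^T\mapsto\ell_z$ is birational onto $\cV_F$.
\end{enumerate}
\end{lemma}
\begin{pf}
If $F$ is scalar, then $\cS_F=[0,I]$. Apply the proof of Lemma \ref{farkas} to the inequality $\diag(X,I-X)\ge0$. It shows that the extreme rays are spanned by the functions $w^TXw$ and $w^T(I-X)w$. This gives item 1.

Now let $F$ be nonscalar, as is the case whenever $p<k$. Consider the quadric
\[
\Gamma=\{(x,w)\in\CC^{2k}:2w^TFx=w^TEE^Tw\}.
\]
It is nondegenerate, hence irreducible and smooth away from $0$. We claim that
\begin{equation}
\ell_{(x,-E^Tw)}\in\cV_F\qquad\mbox{for all }(x,w)\in\Gamma. \label{claim}
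\end{equation}
Choose a real $w_0$ such that $w_0$ and $F^Tw_0$ are independent, and $P_0\ge0$ with kernel $\R w_0$. Solve $FZ_0+Z_0F^T=EE^T+P_0$. Then $Z_0\ge I$, and $(x_0,w_0)\in\Gamma$ for $x_0=Z_0w_0$. For a real point $(x,w)\in\Gamma$ near $(x_0,w_0)$, put
\[
W=[\,w\ \ F^Tw\,],\qquad R=[\,x\ \ \ EE^Tw-Fx\,]-Z_0W .
\]
The matrix $R$ vanishes at $(x_0,w_0)$, and the equation of $\Gamma$ says that $W^TR$ is symmetric. With $W^+=(W^TW)^{-1}W^T$, the matrix
\[
Z=Z_0+RW^++(RW^+)^T-(W^+)^TW^TRW^+
\]
is symmetric and close to $Z_0$. It satisfies $Zw=x$ and $ZF^Tw=EE^Tw-Fx$. Hence $P=FZ+ZF^T-EE^T$ is close to $P_0$ and annihilates $w$. So $P\ge0$, with kernel $\R w$.

For $X=Z^{-1}$ we get $-\Ric_F(X)=XPX$. Thus $X\in\cS_F$, and $\ker M(X)$ is spanned by $(x,-E^Tw)$. By Lemma \ref{farkas}, (\ref{claim}) holds at all real points of $\Gamma$ near $(x_0,w_0)$. These are Zariski dense in $\Gamma$, which proves (\ref{claim}).

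Let $p=k$ and $G=EE^T$. Given real nonzero $x,y$, rescale them to $(tx,y/t)$ so that $y^TG^{-1}y=(Fx)^TG^{-1}Fx$. For $w=G^{-1}(Fx-y)$ we then have $(x,w)\in\Gamma$, and the gradient in (\ref{claim}) is $x\odot y$. Hence $\cU_F=\cR_2$ and $\dim\cV_F\ge2k-1>k$.

Let $p<k$. Given $(x,u)$ with $Fx\notin\im E$, choose $w$ with $E^Tw=-u$. Adding a suitable element of $\ker E^T$ to $w$ puts $(x,w)$ on $\Gamma$. So $\cV_F$ contains every $\ell_z$, and the reverse inclusion follows from Lemma \ref{farkas}. By Lemma \ref{inj}, the morphism $zz^T\mapsto\ell_z$ is injective on a dense Zariski open set. In characteristic zero, such a morphism is birational onto the closure of its image. \qed
\end{pf}

\subsection{Affine isomorphisms}
The next lemma recovers the dynamics from the gradients $x\odot y$.

\begin{lemma}\label{key}
Let $p<k$, and let $\Lambda$ be an invertible linear map of the complex symmetric $k\times k$ matrices. Suppose that $\Lambda(x\odot y)=f(z)\odot g(z)$ for vectors $f,g$ of rational functions of $z$. Then $\Lambda(N)=cSNS^T$ for a scalar $c$ and an invertible complex matrix $S$.
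\end{lemma}
\begin{pf}
The polynomial $\xi^T\Lambda(x\odot y)\xi$ splits over $\CC(z)$ into two factors that are linear in $\xi$. By Gauss' lemma we may take $f$ and $g$ to be polynomial. They are then homogeneous, and their degrees add up to two. If $f$ were constant, the range of $\Lambda$ would lie in $f\odot\CC^k$, which is impossible because $k\ge2$. The same applies to $g$. So $f$ and $g$ are linear.

Comparing zero sets gives $\ker f\cup\ker g=\{x=0\}\cup\{y=0\}$. The two subspaces on the right are nonzero and meet only in $0$. After interchanging $f$ and $g$ if necessary, we obtain $f=Sx$ and $g=SRy$ with invertible $S$ and $R$. Polarization now gives, for all $z$ and $\tilde z$,
\begin{equation}
\Lambda(x\odot\tilde y+\tilde x\odot y)=S\,(x\odot R\tilde y+\tilde x\odot Ry)\,S^T. \label{pol}
\end{equation}

We test this on exponential trajectories with opposite exponents. Let $s\ne0$ be such that $\pm s$ are not eigenvalues of $F$, and let $u$ satisfy $FEu\notin\im E$. Such pairs $(s,u)$ form a nonempty Zariski open set. Take
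\[
x=(sI-F)^{-1}Eu,\qquad\tilde x=(-sI-F)^{-1}Eu,\qquad\tilde u=u .
\]
Then $y=sx$ and $\tilde y=-s\tilde x$. The left side of (\ref{pol}) vanishes, so $x\odot R\tilde x=\tilde x\odot Rx$. The vectors $x$ and $\tilde x$ are independent, because $s^2I-F^2$ maps them to the independent vectors $FEu\pm sEu$. By (\ref{ufd}), $x$ is an eigenvector of $R$.

The set of pairs $(s,u)$ is irreducible, and $R$ has finitely many eigenspaces. So all these vectors $x$ lie in a single eigenspace. By controllability they span $\CC^k$. Hence $R=cI$, and $\Lambda(x\odot y)=cS(x\odot y)S^T$ for all $z$. \qed
\end{pf}

\begin{theorem}\label{affine}
Let $F,F'$ be admissible, of orders $k,k'\ge1$. Then $\cS_F$ and $\cS_{F'}$ are affinely isomorphic if and only if $k=k'$ and $F'$ is orthogonally similar to $cF^{\pm1}$ or to $c(F^T)^{\pm1}$ for some $c>0$. The affine bijections from $\cS_F$ onto $\cS_{F'}$ are exactly the maps
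\begin{eqnarray}
X\mapsto UXU^T&\mbox{with}&F'=c\,UF^{\pm1}U^T,\nonumber\\
X\mapsto U(I-X)U^T&\mbox{with}&F'=c\,U(F^T)^{\pm1}U^T,\nonumber
\end{eqnarray}
where $U$ is orthogonal and $c>0$. In particular, each of them preserves or reverses the order.
\end{theorem}
\begin{pf}
The listed maps are bijections by Lemma \ref{basic}. Conversely, let $\Phi:\cS_F\to\cS_{F'}$ be an affine bijection. Both sets have interior points, so $k=k'$ and $\Phi$ extends to an affine automorphism of $\Sym^k$. Let $\Phi_0$ be its linear part.

It suffices to show that $\Phi_0(X)=\pm TXT^T$. Indeed, with the plus sign $\Phi$ preserves the order, so it fixes $0$ and $I$. Then $\Phi(X)=TXT^T$ with $T$ orthogonal, hence $\cS_{F'}=\cS_{TFT^T}$, and Lemma \ref{basic} applies. With the minus sign we first compose with $X\mapsto I-X$.

The case $k=1$ is trivial, so let $k\ge2$. By symmetry we may assume $p\ge p'$. The linear map $\Psi(\ell)=\ell\circ\Phi^{-1}$ carries $\cP_F$ onto $\cP_{F'}$. On gradients it acts as the adjoint $\Lambda$ of $\Phi_0^{-1}$. Therefore
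\[
\Psi(\cV_F)=\cV_{F'},\qquad\Lambda(\cU_F)=\cU_{F'} .
\]
By Lemma \ref{rank1}, it is enough to prove that $\Lambda$ or $\Phi_0^{-1}$ preserves rank one. There are four cases.

\emph{Case 1: $F$ or $F'$ is scalar.} Comparing dimensions in Lemma \ref{dual}, both are scalar. Then $\Lambda(\cR_1)=\cR_1$. In the remaining cases neither matrix is scalar.

\emph{Case 2: $p=k\ge3$.} Here $\Lambda(\cR_2)=\cU_{F'}\subseteq\cR_2$. Equality holds because $\cR_2$ is irreducible and the dimensions agree. So $\Lambda$ preserves the singular locus $\cR_1$.

\emph{Case 3: $p=k=2$.} The leading homogeneous part of $\det\Ric_F(X)$ is $\det(EE^T)(\det X)^2$. The same formula holds for $F'$ if $p'=2$. If $p'=1$, write $E'=e$ and $P=F'^TX+XF'$. The adjugate is linear on $2\times2$ matrices, so
\[
\det\Ric_{F'}(X)=\det P-e^TX\adj(P)Xe=\det P-2\,\big(e^TX\adj(F')e\big)\det X .
\]
In all these cases, $\det X$ is the only irreducible quadratic factor of the leading part.

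The boundary of $\cS_F$ is a surface on which $\det\Ric_F$ vanishes. Some irreducible real factor $h$ of this polynomial vanishes on a two dimensional part of the boundary. Then $h\circ\Phi^{-1}$ divides $\det\Ric_{F'}$, because the common zeros of two coprime polynomials in three variables have dimension at most one. The leading part of $h$ divides $(\det X)^2$, so it is divisible by $\det X$. Consequently $\det\Phi_0^{-1}(X)$ divides the leading part of $\det\Ric_{F'}$. It is therefore a constant multiple of $\det X$, and $\Phi_0^{-1}$ preserves rank one.

\emph{Case 4: $p'\le p<k$.} By item 3 of Lemma \ref{dual}, the map $z\mapsto\Psi(\ell_z)$ has dense image in $\cV_{F'}$. So we may compose it with the rational inverse of $z'z'^T\mapsto\ell'_{z'}$. This expresses $z'z'^T$ as a rational function of $z$, in such a way that $\ell'_{z'}=\Psi(\ell_z)$. The matrix $x'y'^T$ is a linear function of $z'z'^T$. Hence it is a matrix of rank one over $\CC(z)$, say $f(z)g(z)^T$. Taking gradients gives $\Lambda(x\odot y)=f(z)\odot g(z)$. By Lemma \ref{key}, $\Lambda$ preserves rank one. \qed
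\end{pf}

In particular, the rank $p$ of $F+F^T$ is an affine invariant. When $H$ has no eigenvalue on the imaginary axis, it equals the rank of $B$. For one input the two classifications coincide.

\begin{corollary}\label{siso}
For two single input ARIs satisfying Assumption \ref{as}, the following are equivalent.
\begin{enumerate}
\item The solution sets are affinely isomorphic.
\item The solution sets are order isomorphic.
\item For some $c>0$, one of the maps $\lambda\mapsto c\lambda$ and $\lambda\mapsto c/\lambda$ carries the eigenvalues of $H$ in the open right half plane onto those of $H'$, with multiplicities.
\end{enumerate}
\end{corollary}
\begin{pf}
Each statement forces $k=k'$, and we may assume $k\ge1$. A matrix is similar to its transpose, so Theorems \ref{normal}--\ref{affine} give $1\Rightarrow2\Rightarrow3$. Assume 3. The matrices $cF^{\pm1}$ are admissible, have $p=1$ and define the same set as $F$. So we may suppose that $F$ and $F'$ have the same characteristic polynomial. The controllable single input pairs $(F,E)$ and $(F',E')$ are then similar: $F'=TFT^{-1}$ and $E'=TE$. Both $TT^T$ and $I$ solve $F'Y+YF'^T=E'E'^T$. Hence $T$ is orthogonal. \qed
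\end{pf}

\begin{example}
Let $B=[1\ 1\ 1]^T$ and $Q=0$, and let $\cK_1,\cK_2,\cK_3$ be the solution sets for
\[
A_1=\diag(1,2,-4),\qquad A_2=\diag(1,2,5),\qquad A_3=\diag(2,5,10).
\]
The first is the example of \cite{dilip}. In each case the ARE has eight solutions, which form a Boolean lattice. By Corollary \ref{siso}, $\cK_1$ and $\cK_2$ are neither affinely nor order isomorphic. The map $\lambda\mapsto10/\lambda$ shows that $\cK_2$ and $\cK_3$ are isomorphic in both senses. If we keep $A_1$ and take $B=I$, the new solution set is order isomorphic to $\cK_1$ but not affinely isomorphic to it.
\end{example}

\section{Faces of the solution set of ARI}\label{fac}
We now show that these invariants cannot be read from small faces. Let $\kappa$ be the controllability index of $(F,E)$, that is, the least $j$ for which $[E\ FE\ \cdots\ F^{j-1}E]$ has rank $k$. Thus $\kappa\ge k/p$, and $\kappa=k$ when $p=1$.

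Every compact spectrahedron of dimension $d\ge1$ has, up to affine isomorphism, a description
\begin{equation}
\{\xi\in\R^d:I+\xi_1G_1+\cdots+\xi_dG_d\ge0\},\qquad G_i\in\Sym^\rho. \label{spec}
\end{equation}
We call $\rho$ its size. By compactness, the $G_i$ are independent and their span $\cW$ contains no nonzero semidefinite matrix. A vector $v\in\R^\rho$ is a \emph{simple zero} if $v^TG_iv=0$ for all $i$ and $G_1v,\dots,G_dv$ are independent. We call (\ref{spec}) \emph{tight} if every $\Delta\in\Sym^\rho$ with $v^T\Delta v=0$ at all simple zeros lies in $\cW$.

\begin{lemma}\label{tight}
Let $d\ge1$. A $d$-dimensional polytope with $f$ facets has a tight description of size $f$. A $d$-dimensional compact spectrahedron with a description of size $r$ has a tight one of size $r+2d+1$.
\end{lemma}
\begin{pf}
Write the polytope as $\{\xi:1+a_j^T\xi\ge0,\ 1\le j\le f\}$, so that the $G_i$ are diagonal. By boundedness the $a_j$ span $\R^d$, and the space $\{\mu:\sum_j\mu_ja_j=0\}$ is spanned by its vectors with positive entries. For each such $\mu$, all vectors $(\pm\sqrt{\mu_j})_j$ are simple zeros. A form that vanishes on them is diagonal, as one sees by varying the signs. Its diagonal is orthogonal to every such $\mu$, so it lies in $\cW$.

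In the general case, let $L_1,\dots,L_d\in\Sym^r$ describe the set, scaled so that it lies in the unit ball. On vectors $(x,y,t,w)\in\R^r\times\R^d\times\R\times\R^d$, let $G_i$ be the form $x^TL_ix+y_i^2-2tw_i$. The added blocks impose $\xi_i\ge-1$ and $\|\xi\|\le1$, so the set is unchanged. All vectors with $t=1$ and $2w_i=x^TL_ix+y_i^2$ are simple zeros.

Let $\Delta$ vanish on these vectors. After subtracting an element of $\cW$, it has no terms $tw_i$. Substitute for $t$ and $w$, and sort by degree in $(x,y)$. Degrees $0$, $1$ and $2$ show that all terms without $w$ vanish. Degree $4$, at $x=0$, removes the terms $w_iw_j$. Degree $3$ reads $\sum_i(\alpha_i(x)+\beta_i(y))w_i=0$ with linear $\alpha_i,\beta_i$. At $x=0$ this gives $\beta_i=0$, since the monomials $y_jy_i^2$ are distinct. The terms quadratic in $y$ then give $\alpha_i=0$. \qed
\end{pf}

\begin{lemma}\label{curve}
Let (\ref{spec}) be tight. Put $D=\rho(\rho+1)/2-d$ and $J=\{D,D-2,\dots,D-2\rho+2\}$. There is a real polynomial vector $a(s)=\sum_{j=0}^Da_js^j$ such that $\{a_j:j\in J\}$ is a basis of $\R^\rho$ and
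\[
\{\Delta\in\Sym^\rho:a(-s)^T\Delta\,a(s)\equiv0\}=\cW .
\]
\end{lemma}
\begin{pf}
At a simple zero $v$, the $d$ independent vectors $G_iv$ are orthogonal to $v$. So $d<\rho$, which gives $D\ge2\rho-2$. By tightness there are simple zeros $v_0,\dots,v_D$ such that the equations $v_j^T\Delta v_j=0$ define $\cW$. They span $\R^\rho$, because $\cW$ contains no matrix of rank one. Order them so that $\{v_j:j\in J\}$ is a basis.

Take $a_j=\tau^{j^2}\tilde v_j$, and set $\tilde v_j=0$ outside $0\le j\le D$. The polynomial $a(-s)^T\Delta\,a(s)$ is even, and its coefficient of $s^{2j}$ is $(-1)^j\tau^{2j^2}e_j(\Delta)$, where
\[
e_j(\Delta)=\tilde v_j^T\Delta\tilde v_j+2\sum_{l\ge1}(-1)^l\tau^{2l^2}\,\tilde v_{j-l}^T\Delta\tilde v_{j+l}.
\]
The equations $e_j(G_i)=0$ hold at $\tau=0$, $\tilde v=v$. Their derivative in $\tilde v$ is onto there, because the zeros are simple. By the implicit function theorem, they have solutions $\tilde v\to v$ as $\tau\to0$. For small $\tau>0$ the map $\Delta\mapsto(e_j(\Delta))_j$ still has rank at least $D$, so its kernel is exactly $\cW$. The basis property persists as well. \qed
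\end{pf}

\begin{theorem}\label{faces}
Let $F$ be admissible and $d\ge1$.
\begin{enumerate}
\item Every $d$-dimensional compact spectrahedron with a description of size $r\le\sqrt{2\kappa}-2d-4$ is affinely isomorphic to a face of $\cS_F$. So is every $d$-dimensional polytope with at most $\sqrt{2\kappa}-3$ facets.
\item Every $d$-dimensional face of $\cS_F$ has a description whose size $r$ satisfies $r(r+1)\le2d+2kp+p(p+1)$.
\end{enumerate}
\end{theorem}
\begin{pf}
In item 1, Lemma \ref{tight} gives a tight description with $(\rho+3)^2\le2\kappa$. Take $D$, $J$ and $a(s)$ from Lemma \ref{curve}, and put $\nu=D+2\rho$. Then $\nu\le\kappa$. So there is $q\in\R^k$ with $q^TF^jE=0$ for $j\le\nu-2$ and $q^TF^{\nu-1}E\ne0$. The rows $q^TF^j$, $0\le j<\nu$, are independent. For $\lambda,\epsilon>0$, the $\rho\times k$ matrix
\[
C=\epsilon\sum_{j=0}^D\lambda^{-j}a_jq^TF^j
\]
therefore has full row rank. The derivative of $\Ric_F$ at $0$ is invertible. So for fixed $\lambda$ and small $\epsilon$ there is $X_1$ with $\Ric_F(X_1)=-C^TC$, and $X_1\to0$ as $\epsilon\to0$. The matrix $F_1=F-EE^TX_1$ is then antistable, and $q^TF_1^j=q^TF^j$ for $j<\nu$.

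We have $X_1+Z\in\cS_F$ if and only if
\[
\begin{bmatrix}C^TC+F_1^TZ+ZF_1&ZE\\E^TZ&I\end{bmatrix}\ge0 .
\]
The points at which this matrix annihilates $\ker C\times\{0\}$ form a face. They are given by
\begin{equation}
F_1^TZ+ZF_1=C^T\Delta C,\qquad ZE=C^TN,\qquad I+\Delta\ge NN^T, \label{face}
\end{equation}
with $\Delta\in\Sym^\rho$ and $N\in\R^{\rho\times p}$. The matrices $Z$ and $\Delta$ determine each other linearly. We shall choose $\lambda$ and $\epsilon$ so that the two equations in (\ref{face}) are solvable exactly when $N=0$ and $\Delta\in\cW$. The face is then affinely isomorphic to (\ref{spec}).

If $\Delta\in\cW$, then $\epsilon^2a(t/\lambda)^T\Delta\,a(s/\lambda)=(t+s)\sum_{i,j<D}z_{ij}t^is^j$ with $z_{ij}=z_{ji}$. The matrix $Z=\sum z_{ij}(F^T)^iqq^TF^j$ solves both equations with $N=0$.

Conversely, suppose that both equations hold. Let $e$ run through a basis of $\R^p$ chosen so that $q^TF^{\nu-1}Ee\ne0$ for each $e$. Put
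\[
x(s)=(sI-F_1)^{-1}Ee,\qquad\gamma(s)=q^Tx(s),\qquad h(s)=(Ne)^Ta(s/\lambda).
\]
Then $Cx(s)=\epsilon\gamma(s)a(s/\lambda)$. Multiply the first equation by $x(-s)^T$ on the left and by $x(s)$ on the right. Using $F_1x(s)=sx(s)-Ee$ and the second equation, we get
\begin{equation}
\epsilon\,a(-s/\lambda)^T\Delta\,a(s/\lambda)+\frac{h(s)}{\gamma(-s)}+\frac{h(-s)}{\gamma(s)}=0. \label{freq}
\end{equation}
At infinity, $1/\gamma(-s)=s^\nu\sum_{l\ge0}\beta_ls^{-l}$, where $\beta_0\ne0$ and each $\beta_l$ depends continuously on $F_1$. For $j\in J$ the exponent $\nu+j$ is even and exceeds $2D$. The coefficient of $s^{\nu+j}$ in (\ref{freq}) therefore shows that $Ne$ is orthogonal to the vectors
\[
\sum_{l=0}^{D-j}\beta_l\lambda^{-l}a_{j+l},\qquad j\in J .
\]
With $F$ in place of $F_1$, these form a basis of $\R^\rho$ for each $e$ once $\lambda$ is large. Fix such a $\lambda$, and then take $\epsilon$ so small that they remain a basis for $F_1$. This gives $N=0$, and (\ref{freq}) gives $\Delta\in\cW$.

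Item 2 is the usual dimension count (\cite{pataki}). Let $X_1$ be in the relative interior of the face, and let $r$ be the rank of $M(X_1)$. The affine hull of the face is $\{X:\ker M(X)\supseteq\ker M(X_1)\}$ (\cite{ramana}). Compressing $M$ to the range of $M(X_1)$ gives a description of size $r$. The kernel condition consists of $\binom{k+p+1}{2}-\binom{r+1}{2}$ affine equations in $\binom{k+1}{2}$ unknowns, and the inequality follows. \qed
\end{pf}

\begin{remark}
For one input and fixed $d$, the two bounds on $r$ differ by a constant, whatever the eigenvalues are. For polytopes the gap is also independent of $d$. The determinant of a description vanishes on every facet, so $r\ge f\ge d+1$, and item 2 gives $f(f-1)\le2k$. Thus, for $p=1$, all polytopes with at most $\sqrt{2k}-3$ facets occur as faces, and none with more than $\sqrt{2k}+1$ facets does.
\end{remark}

\section{Conclusion}
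We classified the nonempty bounded solution sets of the real continuous time ARI. Each has a normal form $\cS_F$ given by one admissible matrix (Theorem \ref{normal}). Up to scaling and inversion, the similarity class of $F$ is the complete invariant of the ordered set (Theorem \ref{order}). Up to scaling, inversion and transposition, the orthogonal similarity class of $F$ is the complete invariant of the convex set (Theorem \ref{affine}). For single input systems both reduce to the nonimaginary spectrum of the Hamiltonian matrix, up to scaling and inversion (Corollary \ref{siso}). Which small spectrahedra occur as faces does not depend on this spectrum (Theorem \ref{faces}).

Unbounded solution sets are not covered, and the affine classification cannot extend to all of them unchanged. For $B=0$ and antistable $A$, every solution set is an affine copy of the semidefinite cone. We leave the intermediate uncontrollable cases open.

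\end{document}
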